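\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{The transition to efficiency in conventional grand-canonical\\ minority games with score discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyse the conventional (non-spherical) batch grand-canonical minority game, with producers and at zero disincentive to trade. A fraction $q$ of the speculators has perfect memory, and the others discount their scores at a common rate $\rho>0$. We prove that at $q=0$ the market is predictable for every relative number of speculators $n_s$. For Gaussian strategies we prove that every $q>0$ produces an efficient phase, and we locate its boundary up to an explicit error. Above the boundary the market is efficient from all starts, and below it the market is predictable from strongly biased starts. As $q\to0$ the boundary is $n_s^c\sim\pi/(2q^2)$ for every $\rho>0$, whereas the spherical model gives $2/q$. From arbitrary starts we prove predictability up to an explicit constant fraction of this threshold. The bounds extend to $\pm1$ strategies when $\rho<1$, the initial scores are equal and non-zero, and the thermodynamic limit precedes the long-time limit. No stationarity or ergodicity is assumed.
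\end{abstract}

\section{Introduction}

The analytical theory of the minority game (MG) \cite{cz,book1,book2} owes much to the assumption that agents never forget. Perfect memory makes the dynamics minimise the predictability, which opens the way to replica calculations \cite{cmz}. It also lets scores diverge, and the resulting frozen agents are what closes the generating functional equations \cite{hc}. Exponential discounting of scores \cite{mmrz} removes both features. For the grand-canonical MG (GCMG) \cite{gcmg} with discounting, the studies \cite{challenge,finitemem} therefore relied on numerical work and concluded that the existing analytical methods fail.

Bladon, Richardson and Galla \cite{brg} avoided this obstacle by replacing the agents' binary decisions with a linear rule under a spherical constraint. In that model uniform memory loss destroys the efficient phase, but any fraction $q>0$ of speculators with perfect memory restores it. At $n_p=1$ their phase boundary is $\alpha_c=(\sqrt{1+3q}-1-q)/(1-q)$, so the critical number of speculators per information pattern is $n_s^c\sim2/q$ for small $q$. Galla and De Martino \cite{gd} had found a similar rescue of efficiency for other kinds of heterogeneity, in games where everyone has perfect memory. Heterogeneous memory is also considered in \cite{mosetti}. To our knowledge it has remained open whether, and at what cost, a few agents with perfect memory can make the conventional game efficient. The answer is not obvious, since the forgetful majority is large enough to overwhelm them.

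We answer this question for the batch game with $n_p>0$ producers per pattern, zero disincentive to trade and one non-zero memory-loss rate $\rho$. At $q=0$ there is no efficient phase (Theorem \ref{th:zero}). For Gaussian strategies the transition lies on the line
\begin{equation}\label{eq:line}
\frac{q\,n_s}{\sqrt{2\pi}}=\sqrt{n_p+\frac{(1-q)n_s}{4}},
\end{equation}
in the following sense (Theorem \ref{th:main}). If the left side exceeds the right by $K\rho^{-1}\log^{3/2}(n_s+4)$, with $K$ an absolute constant, the market is efficient from every start. If it falls short by that amount, the market is predictable from sufficiently biased starts. Thus each forgetful speculator counts as a producer of half the usual size. For small $q$ this gives $n_s^c\sim\pi/(2q^2)$. The spherical model is right about the existence of the efficient phase, but it has a different exponent. The exponent $2$ holds for all starts (Theorem \ref{th:all} and Corollary \ref{cor}), although for weakly biased ones we determine the prefactor only within an explicit factor. For $\pm1$ strategies the same bounds hold if $\rho<1$, the initial scores are equal and non-zero, and the thermodynamic limit is taken first (Theorem \ref{th:binary}).

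The proofs do not determine the stationary state. They rest on an exact balance equation for the forgetful agents, which shows that these agents can screen a persistent excess demand but can neither cancel nor reverse it. This equation is akin to the Lyapunov function of parallel threshold networks \cite{goles} and to passivity arguments for odd monotone feedback \cite{zf}. The main estimate on the disorder is a version of the approximate invertibility property of one-bit compressed sensing \cite{fjpy,mm}, and we include a proof of the form we need.

Section \ref{sec:def} defines the model. Section \ref{sec:dyn} derives the balance equation and its consequences, and Section \ref{sec:pg} obtains the phase diagram. Binary strategies are treated in Section \ref{sec:bin}, and Section \ref{sec:concl} lists what remains open.

\section{Definition of the model}\label{sec:def}

We use the normalisation of \cite{brg}. There are $P$ information patterns, $N_p=n_pP$ producers and $N_s=n_sP$ speculators. We put $N=N_p+N_s$ and $\alpha=P/N$, and we ignore rounding. Agent $i$ has a strategy $R_i=(R_i^1,\dots,R_i^P)$. The entries $R_i^\mu$ are independent, and are either standard normal (\emph{Gaussian strategies}) or uniform on $\{-1,1\}$ (\emph{binary strategies}).

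Producers always trade, $n_i(t)=1$. A speculator with score $u_i(t)$ has $n_i(t)=\Theta[u_i(t)]$, which is $1$ if $u_i(t)>0$ and $0$ otherwise. The batch dynamics is
\begin{equation}\label{eq:model}
A^\mu(t)=\frac1{\sqrt N}\sum_{i=1}^N n_i(t)R_i^\mu,\qquad
u_i(t+1)=(1-\rho_i)u_i(t)-\frac2{\sqrt N}\sum_{\mu=1}^P R_i^\mu A^\mu(t).
\end{equation}
A fixed set $I_0$ of $qN_s$ speculators has $\rho_i=0$, and we call them \emph{patient}. The remaining speculators form the set $I_1$. They have $\rho_i=\rho$ and are called \emph{forgetful}. Throughout, $n_s,n_p>0$, $0\le q\le1$ and $0<\rho\le1$. The predictability and the volatility up to time $T$ are
\[
H_T=\frac1P\sum_\mu\Big[\frac1T\sum_{t<T}A^\mu(t)\Big]^2,\qquad
\sigma_T^2=\frac1{PT}\sum_{t<T}\sum_\mu A^\mu(t)^2 .
\]
A \emph{start} is a choice of the initial scores, and we write $U=\max_i|u_i(0)|$. The market is \emph{efficient} from a start if $H_T\to0$, and \emph{predictable} if $\liminf_T H_T>0$.

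We abbreviate
\[
m=\frac{qn_s}{\sqrt{2\pi}},\quad \kappa=\frac{(1-q)n_s}{\sqrt{2\pi}},\quad
\beta=\sqrt{n_p+\frac{(1-q)n_s}4},\quad r=1-\rho,\quad \nu=n_s+4,\quad \ell=\log\nu .
\]
The line (\ref{eq:line}) is $m=\beta$. `With high probability' (whp) refers to an event that depends only on the strategies and whose probability tends to one as $P\to\infty$ at fixed $n_s,n_p,q,\rho$. On that event our statements hold simultaneously for all the starts and times concerned. The letters $K,K_1,K_2,\dots$ denote absolute constants. Constants $C$ may depend on $n_s,n_p,q,\rho$, and constants $C_U,T_U$ also on $U$. None of them depends on $N$. Within proofs $K$, $C$ and $C_U$ may change from line to line. Norms of vectors are Euclidean.

\section{Analysis of the dynamics}\label{sec:dyn}

\subsection{Collective variables and the balance equation}

This subsection applies to both kinds of strategy. Define vectors in $\mathbb R^P$ by
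\[
a_t=\frac1P\sum_i n_i(t)R_i,\qquad y_{t+1}=y_t+a_t,\qquad z_{t+1}=rz_t+a_t,\qquad y_0=z_0=0 .
\]
Then
\begin{equation}\label{eq:obs}
H_T=\alpha|y_T|^2/T^2,\qquad \sigma_T^2=\frac\alpha T\sum_{t<T}|a_t|^2 .
\end{equation}
With $c_i=u_i(0)/(2\alpha)$, the scores are $u_i(t)=2\alpha(c_i-R_i\cdot y_t)$ for $i\in I_0$ and $u_i(t)=2\alpha(r^tc_i-R_i\cdot z_t)$ for $i\in I_1$. For forgetful agents put $s_i(t)=1-2n_i(t)\in\{-1,1\}$. We split the bid as $a_t=d_t-g_t$, where $g_t=g(s(t))$ and
\[
g(s)=\frac1{2P}\sum_{i\in I_1}s_iR_i,\qquad
d_t=b+\frac1P\sum_{i\in I_0}n_i(t)R_i,\qquad
b=\frac1P\sum_{\rm producers}R_i+\frac1{2P}\sum_{i\in I_1}R_i .
\]
By the law of large numbers, $|b|\to\beta$ in probability. Whp the strategy matrix has operator norm at most $C\sqrt P$ \cite{vershynin}. Hence $|a_t|$, $|d_t|$, $|g_t|$ and $|z_t|$ are at most $C$ for all starts and times.

The vector $w_t=z_t+z_{t+1}$ measures the failure of $z_t$ to change sign exactly at each step. It satisfies
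\begin{equation}\label{eq:aw}
a_t=\frac{1+r}2(z_{t+1}-z_t)+\frac\rho2w_t,\qquad a_t+a_{t+1}=w_{t+1}-rw_t .
\end{equation}
Summing the first relation gives
\begin{equation}\label{eq:yw}
\Big|y_{t_2}-y_{t_1}-\frac\rho2\sum_{t_1\le t<t_2}w_t\Big|\le C .
\end{equation}
Now take the scalar product of $d_t=a_t+g_t$ with $w_t$. This yields the \emph{balance equation}
\begin{equation}\label{eq:bal}
d_t\cdot w_t=L_{t+1}-L_t+\frac\rho2|w_t|^2+B_t,
\end{equation}
where
\[
L_t=\frac{1+r}2|z_t|^2-g_t\cdot z_t,\qquad B_t=(g_t+g_{t+1})\cdot z_{t+1}.
\]
Here $|L_t|\le C$. The term $B_t$ is non-negative up to a transient. Indeed $s_i(t)+s_i(t+1)$ equals either $0$ or $2s_i(t+1)$, so its product with $R_i\cdot z_{t+1}-r^{t+1}c_i$ is non-negative. Therefore
\begin{equation}\label{eq:B}
B_t\ge-\tau_t,\qquad \tau_t:=\nu r^tU/(2\alpha).
\end{equation}
The producers keep the dissipation $\frac\rho2|w_t|^2$ from dying out, as the next lemma shows.

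\begin{lemma}\label{lem:gap}
There is $a_*>0$, depending only on $n_p$ and on an upper bound for $n_s$, such that whp $|a+a'|\ge2a_*$ for the bids $a,a'$ of any two configurations of the speculators.
\end{lemma}

\begin{proof}
Write $a+a'=2\sqrt{N_p}(X-v)/P$ with $X=N_p^{-1/2}\sum_{\rm producers}R_i$. Given the speculators' strategies, $v$ takes at most $3^{N_s}$ values. Fix $\gamma>0$ with $2\cdot3^{n_s}\sqrt\gamma<1$. The coordinates of $X$ are independent, and by the central limit theorem $\sup_x\Prob(|X^\mu-x|\le\gamma)\le\gamma$ for large $P$. If $|X-v|\le\gamma\sqrt{P/2}$, then at least half of the coordinates satisfy $|X^\mu-v^\mu|\le\gamma$. This has probability at most $2^P\gamma^{P/2}$. A union bound proves the claim with $a_*=\gamma\sqrt{n_p/2}$.
\end{proof}

In particular $|a_t|\ge a_*$. Together with (\ref{eq:aw}) the lemma gives
\begin{equation}\label{eq:wlow}
|w_t|^2+|w_{t+1}|^2\ge2a_*^2,\qquad |z_t|+|z_{t+1}|\ge a_* .
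\end{equation}
Choose $t_0=t_0(U)$ such that $\sum_{t\ge t_0}\tau_t\le\min(1,a_*/3)$. We call a time $t\ge t_0$ \emph{regular} if $|z_t|>\tau_t$, and we then put $x_t=z_t/|z_t|$. By (\ref{eq:wlow}), at least one of any two consecutive times from $t_0$ on is regular.

A sign vector $s\in\{-1,1\}^{I_1}$ is said to \emph{fit} a unit vector $x$ if $s_i=\sgn(R_i\cdot x)$ whenever $|R_i\cdot x|>1/\nu$. At a regular time, $s(t)$ fits $x_t$.

\subsection{Uniform estimates on the disorder}

For the rest of Section \ref{sec:dyn} the strategies are Gaussian. Since the trajectory depends on the disorder, we need estimates that hold in all directions at once. Part (iii) below is the approximate invertibility property of \cite{fjpy,mm}, with arbitrary decisions allowed near ties. The standard inequalities used in this subsection can be found in \cite{vershynin,lt}.

\begin{lemma}\label{lem:geo}
Whp the following hold.
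\begin{enumerate}
\item[(i)] For every unit vector $(y,c)\in\mathbb R^P\times\mathbb R$ we have $\sum_{i\in I_0\cup I_1}(R_i\cdot y-c)^2\le3\nu P$, and at most $K_1\ell P$ speculators satisfy $|R_i\cdot y-c|\le1/\nu$.
\item[(ii)] If $k\in\{0,\pm1\}^{I_0\cup I_1}$ has at most $(K_1\ell+1)P$ non-zero entries, then $|\sum_ik_iR_i|\le K_2\ell^{3/2}P$.
\item[(iii)] If $s$ fits $x$ and $s'$ fits $x'$, then
\[
|g(s)-g(s')-\kappa(x-x')|\le K_3\big(\sqrt{\ell\kappa|x-x'|}+\ell^{3/2}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Whp the speculators' strategy matrix has norm at most $(\sqrt{n_s}+2)\sqrt P$, which gives the first claim.

Take a $\nu^{-2}$-net of the unit sphere with at most $e^{6\ell P}$ points. By the first claim, moving $(y,c)$ to the nearest net point changes $R_i\cdot y-c$ by more than $1/\nu$ for at most $3P/\nu\le P$ speculators. At a net point, the density of $R_i\cdot y$ is at most $1$ on $[c-\frac14,c+\frac14]$, because either $|y|\ge\frac12$ or this interval avoids $(-\frac12,\frac12)$. Hence $\Prob(|R_i\cdot y-c|\le2/\nu)\le8/\nu$, the bound being trivial for $\nu\le8$. The number of speculators with this property is binomial with mean at most $8P$. It exceeds $K\ell P$ with probability at most $e^{-7\ell P}$, and a union bound finishes the proof.

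(ii) Put $j=(K_1\ell+1)P$. The number of vectors $k$ is at most $\nu^j(1+2/\nu)^{N_s}\le e^{3j\ell}$. For each of them, Gaussian concentration gives $|\sum_ik_iR_i|\le\sqrt j(\sqrt P+3\sqrt{j\ell})$ except with probability $e^{-4j\ell}$.

(iii) First let $x,x'$ belong to a $\nu^{-2}$-net of the unit sphere of $\mathbb R^P$, and let $s,s'$ be the exact signs. Let $v$ belong to a $\frac12$-net with at most $5^P$ points. The variables
\[
X_i=\tfrac12\big[\sgn(R_i\cdot x)-\sgn(R_i\cdot x')\big]\,R_i\cdot v
\]
have mean $(x-x')\cdot v/\sqrt{2\pi}$. The two signs differ with probability $p\le|x-x'|/2$. This event is independent of the length of the projection of $R_i$ on the span of $x,x',v$, and that length bounds $|X_i|$. So $\E|X_i|^k\le pK^kk!$ for all $k\geq 2$. Bernstein's inequality gives
\[
\Big|\sum_{i\in I_1}(X_i-\E X_i)\Big|\le K\big(\sqrt{|I_1|\,p\,\ell P}+\ell P\big)
\]
except with probability $2e^{-20\ell P}$. A union bound proves (iii) on the net.

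Now let $s$ fit an arbitrary $x$, and let $\bar x$ be the nearest net point. If $s_i\ne\sgn(R_i\cdot\bar x)$, then $|R_i\cdot x|\le1/\nu$ or $|R_i\cdot(x-\bar x)|>1/\nu$. By (i) there are at most $(K_1\ell+1)P$ such indices. By (ii) they change $g$ by at most $K_2\ell^{3/2}$. Since $\kappa|x-\bar x|\le1$, the general case follows.
\end{proof}

Fix $\delta=K_4\ell^{3/2}$, with $K_4\ge\max(1,K_2)$ so large that the right side of (iii) is at most $\frac1{10}\kappa|x-x'|+\delta$. Note that $-s$ fits $-x$ whenever $s$ fits $x$, and that $g$ is odd. So for fitting pairs
\begin{equation}\label{eq:crude}
|g(s)+g(s')|\le1.1\,\kappa|x+x'|+\delta,\qquad |g(s)-\kappa x|\le0.1\,\kappa+\delta .
\end{equation}
For a unit vector $v$, the product $g(s)\cdot v$ is largest when $s_i=\sgn(R_i\cdot v)$. Upper bounds on $|g|$ therefore extend from fitting sign vectors to all sign vectors. In particular $|g(s)|\le1.1\,\kappa+\delta$ for every $s$.

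The capacity of the patient agents to trade against a direction $v$ is
\[
\psi(v)=\frac1P\sum_{i\in I_0}(-R_i\cdot v)_+ .
\]
Let $e=b/|b|$, and let $v_\perp$ be the component of $v$ orthogonal to $e$.

\begin{lemma}\label{lem:zon}
Whp $\big||b|-\beta\big|\le1$, and $|\psi(v)-m|\le\sqrt{41m}\,|v_\perp|+1$ for all unit vectors $v$.
\end{lemma}

\begin{proof}
Condition on $b$, which is independent of the patient agents' strategies. Then $\E\psi(v)=m|v|$. Fix $\gamma\in[-1,1]$ and consider the unit vectors $v$ with $v\cdot e=\gamma$. Symmetrisation and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} give, with independent random signs $\epsilon_i$,
\[
\E\sup_v\big|\psi(v)-\psi(\gamma e)-\E[\psi(v)-\psi(\gamma e)]\big|
\le\frac4P\,\E\sup_v\Big|\sum_{i\in I_0}\epsilon_iR_i\cdot v_\perp\Big|
\le4\sqrt{qn_s(1-\gamma^2)} .
\]
The supremum on the left is an $O(P^{-1/2})$-Lipschitz function of the Gaussian entries, so it concentrates around its mean. So does $\psi(\gamma e)$. Whp $\psi$ is $C$-Lipschitz, so finitely many values of $\gamma$ suffice. Finally $16qn_s\le41m$.
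\end{proof}

Every configuration satisfies $d_t\cdot v\ge b\cdot v-\psi(v)$. Lemma \ref{lem:zon} therefore gives
\begin{equation}\label{eq:d}
d_t\cdot e\ge\beta-m-2,\qquad |d_t-b|\le m+\sqrt{41m}+1 .
\end{equation}
By the Cauchy--Schwarz inequality it also gives, for all unit vectors $v$,
\begin{equation}\label{eq:psi}
\psi(v)-b\cdot v\ge m-\sqrt{\beta^2+41m}-2 .
\end{equation}

\subsection{Response of the forgetful agents}

We now work on the events of Lemmas \ref{lem:gap}--\ref{lem:zon}. The patient agents are described by the convex function
\[
\Psi(y)=\frac1P\sum_{i\in I_0}(c_i-R_i\cdot y)_+-b\cdot y .
\]
It has the subgradient $-d_t$ at $y_t$, and it differs from $\psi(y)-b\cdot y$ by at most $C_U$.

If $d_t$ were constant, (\ref{eq:yw}) and (\ref{eq:bal}) would show that $y_t$ drifts with a positive component along $d_t$, so that $\Psi$ decreases. In fact $d_t$ keeps fluctuating, because some patient agents are fickle. The next lemma bounds these fluctuations, and the one after it will let us absorb them into the dissipation.

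\begin{lemma}\label{lem:slow}
Suppose that $|c_i-c|\le V$ for all $i\in I_0$, and that $|(y_t,c)|>\nu\big(V+\sqrt{3\nu}\,|y_{t'}-y_t|\big)$. Then $|d_{t'}-d_t|\le\delta$.
\end{lemma}

\begin{proof}
If $n_i(t')\ne n_i(t)$, then $|R_i\cdot y_t-c_i|\le|R_i\cdot(y_{t'}-y_t)|$. By Lemma \ref{lem:geo}(i), the right side exceeds $\sqrt{3\nu}\,|y_{t'}-y_t|$ for at most $P$ agents. The other agents who switch satisfy $|R_i\cdot y_t-c|\le|(y_t,c)|/\nu$, so there are at most $K_1\ell P$ of them. Now apply Lemma \ref{lem:geo}(ii).
\end{proof}

\begin{lemma}\label{lem:dich}
Let $t\ge t_0$ and $\omega=|w_t|+|w_{t+1}|+\delta$. If $|d_{t+1}-d_t|\le\delta$ and $|d_t|\ge1000\,\omega$, then
\[
\kappa/2<|d_t|\le2\kappa\qquad\text{and}\qquad B_t\ge\kappa|z_{t+1}|-(1+\kappa)\tau_t .
\]
\end{lemma}

\begin{proof}
We drop the index $t$ and mark time $t+1$ by a prime. By (\ref{eq:aw}), $|a+a'|\le|w|+|w'|$, so
\begin{equation}\label{eq:gg}
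|g+g'|=|d+d'-a-a'|\ge2|d|-\omega .
\end{equation}
Since $|g+g'|\le2.2\,\kappa+2\delta$, it follows that $|d|\le2\kappa$. Hence $\delta\le\omega\le\kappa/500$.

We claim that $Z=\max(|z|,|z'|)$ is at most $\kappa/500$. If one of the two times is irregular, then $Z\le|w|+1\le\omega$. If both are regular, then $|x+x'|\le2|w|/Z$. In that case (\ref{eq:crude}) and (\ref{eq:gg}) give $1998\,\omega\le2.2\,\kappa\omega/Z$, and the claim follows again.

Consequently $|a|\le2\kappa/500$ and $|a'|\le3\kappa/500$, so that $|g-g'|\le\delta+|a|+|a'|\le\kappa/50$. At least one of the two times is regular, and at that time $g$ has length at least $0.9\,\kappa-\delta$. Therefore $|d|\ge0.9\,\kappa-2\delta-3\kappa/500>\kappa/2$.

If $t+1$ is regular, (\ref{eq:crude}) gives
\[
B=2g'\cdot z'+(g-g')\cdot z'\ge(1.8\,\kappa-2\delta-\kappa/50)|z'|\ge\kappa|z'| .
\]
If it is not, then $|z'|\le\tau_t$ and the bound follows from (\ref{eq:B}).
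\end{proof}

\begin{proposition}\label{prop}
There is an even integer $T_*$, independent of $N$ and $U$, with the following property. Let $t_1\ge t_0$ and $t_2=t_1+T_*$, and suppose that
\begin{equation}\label{eq:hyp}
|d_t-d_{t'}|\le\delta\quad\text{and}\quad|d_t|\ge10^5\delta/\rho\qquad\text{for all }t,t'\in[t_1,t_2].
\end{equation}
Then
\[
\Psi(y_{t_2})\le\Psi(y_{t_1})-\frac{\rho^2}{16}\sum_{t_1\le t<t_2}|w_t|^2 .
\]
\end{proposition}

\begin{proof}
Put $Q_t=\frac\rho2|w_t|^2+B_t+(1+\kappa)\tau_t$. By (\ref{eq:B}), $Q_t\ge\frac\rho2|w_t|^2$. We first show that
\begin{equation}\label{eq:fric}
Q_{t-1}+Q_t+Q_{t+1}\ge6\delta|w_t|\qquad(t_1<t<t_2-1).
\end{equation}
Let $W=\max(|w_{t-1}|,|w_t|,|w_{t+1}|)$. If $W\ge12\delta/\rho$, the left side is at least $\frac\rho2W^2\ge6\delta W$. Otherwise $\omega\le25\delta/\rho$ at the times $t-1$ and $t$, so Lemma \ref{lem:dich} applies at both. The left side is then at least $\kappa(|z_t|+|z_{t+1}|)\ge\kappa|w_t|$, and $\kappa\ge|d_t|/2\ge6\delta$. This proves (\ref{eq:fric}).

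In the rest of the proof sums run over $t_1\le t<t_2$, and $C$ does not depend on $T_*$. Summing (\ref{eq:fric}) gives $\delta\sum|w_t|\le\frac12\sum Q_t+C$. The balance equation gives $\sum d_t\cdot w_t\ge\sum Q_t-C$. Hence
\[
d_{t_2}\cdot\sum w_t\ge\sum d_t\cdot w_t-\delta\sum|w_t|\ge\frac12\sum Q_t-C\ge\frac\rho4\sum|w_t|^2-C .
\]
By convexity and (\ref{eq:yw}),
\[
\Psi(y_{t_1})-\Psi(y_{t_2})\ge d_{t_2}\cdot(y_{t_2}-y_{t_1})\ge\frac{\rho^2}8\sum|w_t|^2-C .
\]
By (\ref{eq:wlow}), $\sum|w_t|^2\ge a_*^2T_*$. It suffices to take $T_*\ge16C/(\rho a_*)^2$.
\end{proof}

\section{Phase diagram}\label{sec:pg}

\subsection{Uniform memory loss}

The balance equation alone excludes an efficient phase when all, or nearly all, speculators forget.

\begin{theorem}\label{th:zero}
Let the strategies be Gaussian or binary, and fix $n_p>0$, $\rho\in(0,1]$ and $n_*<\infty$. There are $q_*>0$ and $h>0$ such that, if $n_s\le n_*$ and $0\le q\le q_*$, then whp $H_T\ge h$ for every start and all $T\ge T_U$.
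\end{theorem}

\begin{proof}
The operator norm bound gives $|d_t-b|\le\Lambda\sqrt q$, with $\Lambda$ depending only on $n_*$. By (\ref{eq:bal}), (\ref{eq:B}) and (\ref{eq:wlow}),
\[
b\cdot\sum_{t<T}w_t\ge\sum_{t<T}\Big(\frac\rho2|w_t|^2-\Lambda\sqrt q\,|w_t|\Big)-C_U
\ge T\Big(\frac{\rho a_*^2}4-\frac{\Lambda^2q}\rho\Big)-C_U .
\]
Take $q_*=\rho^2a_*^2/(8\Lambda^2)$. The claim follows from (\ref{eq:yw}), (\ref{eq:obs}) and $|b|\le\beta+1$.
\end{proof}

\subsection{Heterogeneous memory-loss rates: location of the transition}

\begin{theorem}\label{th:main}
There is an absolute constant $K$ with the following property. Let the strategies be Gaussian, let $n_s,n_p>0$, $q\in[0,1]$ and $\rho\in(0,1]$, and suppose that
\[
D:=|m-\beta|\ge K\rho^{-1}\log^{3/2}(n_s+4).
\]
\begin{enumerate}
\item[(a)] If $m>\beta$, then whp $H_T\le C_U/T^2$ for every start and all $T\ge1$.
\item[(b)] If $m<\beta$, there are $u_*<\infty$ and $h>0$, independent of $N$, such that whp
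\[
h\le H_T\le65\,\alpha D^2\qquad(T\ge T_U)
\]
for every start in which the patient agents have a common score $u_0$ with $|u_0|\ge u_*$. If in addition $\kappa\ge6\beta$, one can take $h=10^{-19}\rho^4\alpha D^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K=4\cdot10^5K_4$, so that $D\ge4\cdot10^5\delta/\rho$. Divide the time after $t_0$ into windows of length $T_*$. Within a window, $y_t$ moves by at most $CT_*$.

(a) Here
\[
m-\sqrt{\beta^2+41m}=\frac{m^2-\beta^2-41m}{m+\sqrt{\beta^2+41m}}\ge\frac{D-41}2 .
\]
So (\ref{eq:psi}) gives
\begin{equation}\label{eq:coerc}
\Psi(y)\ge\tfrac13D|y|-C_U .
\end{equation}
The subgradient inequality $\Psi(0)\ge\Psi(y_t)+d_t\cdot y_t$ then shows that $|d_t|\ge D/4$ whenever $|y_t|\ge C_U$. Combine this with Lemma \ref{lem:slow} for $c=0$ and $V=U/(2\alpha)$. We obtain a constant $Y$, depending on $U$ but not on $N$, such that (\ref{eq:hyp}) holds in every window that begins with $|y_{t_1}|\ge Y$.

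By Proposition \ref{prop}, $\Psi$ does not increase across such a window. Every other window ends with $|y_{t_2}|\le Y+CT_*$. By induction, $\Psi\le C_U$ at the end of every window. By (\ref{eq:coerc}), $|y_t|\le C_U$ for all $t$, and (\ref{eq:obs}) gives the claim.

(b) Now $\sqrt{\beta^2+41m}\le\beta+21$, so (\ref{eq:psi}) gives $\Psi(y)\ge-2D|y|-C_U$. By (\ref{eq:d}), $D/2\le|d_t|\le3\beta$ at all times. Apply Lemma \ref{lem:slow} with $c=u_0/(2\alpha)$ and $V=0$. Since $T_*$ does not depend on $U$, there is $u_*$ such that (\ref{eq:hyp}) holds in every window when $|u_0|\ge u_*$. Summing Proposition \ref{prop} over the windows, we find
\begin{equation}\label{eq:sum}
\frac{\rho^2}{16}\sum_{t<T}|w_t|^2\le2D|y_T|+C_U .
\end{equation}
With (\ref{eq:wlow}) this gives $|y_T|/T\ge\rho^2a_*^2/(32D)-C_U/T$, which is the lower bound.

By the Cauchy--Schwarz inequality and (\ref{eq:yw}), the left side of (\ref{eq:sum}) is at least $|y_T|^2/(4T)-C$. Hence $|y_T|/T\le8D+C_U/T$, which is the upper bound.

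Finally let $\kappa\ge6\beta$. Then $|d_t|\le\kappa/2$, so the conclusion of Lemma \ref{lem:dich} fails, and we must have $|d_t|<1000\,\omega$ for all $t\ge t_0$. Thus $|w_t|+|w_{t+1}|\ge D/4000$. Using this in (\ref{eq:sum}) in place of (\ref{eq:wlow}) gives the stated value of $h$.
\end{proof}

We have made no attempt to optimise the constants. Part (a) says more than $H_T\to0$: the accumulated bid $y_t$ stays bounded for ever, as the weights do in the perceptron cycling theorem \cite{bl}.

\subsection{Arbitrary starts in crowded markets}

Without an initial bias the patient agents can join the period-two oscillation of the crowd, and $d_t$ need not vary slowly. For large $n_s$ we can expand around that oscillation instead. It is the analogue of the high-volatility state of the batch MG \cite{hc}. Put
\[
\theta_\rho=\frac{\sqrt{8\rho}}{2+\rho},
\]
so that for instance $\theta_{1/2}=0.8$ and $\theta_1\approx0.94$.

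\begin{theorem}\label{th:all}
Let the strategies be Gaussian, and fix $n_p>0$, $\rho\in(0,1]$ and $\xi,\eta>0$. There is $n_*$ such that, if $n_s\ge n_*$ and $q\le\xi\sqrt{\pi/(2n_s)}$, then whp
\[
H_T\ge\frac{\rho^2}{16}(\theta_\rho-\xi)_+^2-\eta\qquad\text{and}\qquad\Big|\frac{2\pi\sigma_T^2}{n_s}-1\Big|\le\eta
\]
for every start and all $T\ge T_U$.
\end{theorem}

\begin{proof}
In this proof $O(\cdot)$ and $o(\cdot)$ refer to $n_s\to\infty$, uniformly in $N$, $t$ and the start. We have $\kappa\sim n_s/\sqrt{2\pi}$ and $|b|\sim\beta\sim\sqrt{n_s}/2$. By (\ref{eq:d}), $|d_t-b|\le(\xi+o(1))\beta$. Put $\Delta=\sqrt{\ell n_s}$ and $\lambda=\kappa/(1+r)$.

\emph{The amplitude of the oscillation.} At a regular time, Lemma \ref{lem:geo}(iii) gives $g_t=\kappa x_t+O(\Delta)$, and so
\begin{equation}\label{eq:rad}
z_{t+1}=(r|z_t|-\kappa)x_t+O(\Delta).
\end{equation}
The map $Z\mapsto|\kappa-rZ|$ is $r$-Lipschitz and fixes $\lambda$. Hence $f_t=\big||z_t|-\lambda\big|$ satisfies $f_{t+1}\le rf_t+O(\Delta)$ at regular times. For large $n_s$, the condition $f_t\le(1-\rho/2)\lambda$ implies that $t$ is regular, and it then holds at all later times.

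If $t\ge t_0$ is irregular, then $t+1$ is regular and $|z_{t+1}|\le\kappa+O(\Delta)\le2\lambda$. Thus $f_{t+1}\le\lambda$ and $f_{t+2}\le(1-\rho/2)\lambda$. So there is at most one irregular time, and it cannot occur after a long run of regular ones. It follows that, after a transient whose length is bounded independently of $N$, all times are regular and $f_t=O(\Delta)$.

From then on $|a_t|=\kappa+O(\Delta)$, which proves the statement about $\sigma_T^2$. By (\ref{eq:rad}) we also have $w_t=O(\Delta)$, and hence $|x_t+x_{t+1}|=O(\Delta/\kappa)$.

\emph{The drift.} Let $\Pi_t$ be the orthogonal projection onto the complement of $x_t$. Then
\[
\Pi_tw_t=|z_{t+1}|\,\Pi_t(x_t+x_{t+1}),\qquad x_t\cdot(x_t+x_{t+1})=\tfrac12|x_t+x_{t+1}|^2 .
\]
Therefore $\kappa(x_t+x_{t+1})=(1+r)\Pi_tw_t+O(\Delta^2/\kappa)$. Apply Lemma \ref{lem:geo}(iii) to $x_t$ and $-x_{t+1}$. Since $\sqrt{\ell\Delta}$, $\ell^{3/2}$ and $\Delta^2/\kappa$ are all $o(\beta)$, we get
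\[
g_t+g_{t+1}=(1+r)\Pi_tw_t+o(\beta).
\]
Let $M_t=\frac\rho2\Pi_t+(I-\Pi_t)$. By (\ref{eq:aw}),
\[
d_t+d_{t+1}=w_{t+1}-w_t+\rho M_t^{-1}w_t+o(\beta).
\]
Multiply by $M_t$ and sum over $t$. Since $\|M_{t+1}-M_t\|=O(\Delta/\kappa)$, the terms $M_t(w_{t+1}-w_t)$ telescope with an error $o(\beta)$ per step. With (\ref{eq:yw}) we obtain
\[
\Big|y_T-\frac12\sum_tM_t(d_t+d_{t+1})\Big|\le T\,o(\beta)+C_U,
\]
where the sum runs from the end of the transient to $T-1$.

The eigenvalues of $M_t$ are $\rho/2$ and $1$. Hence
\[
(1+\rho/2)\,e\cdot M_te=|M_te|^2+\rho/2\ge\sqrt{2\rho}\,|M_te|,
\]
that is, $e\cdot M_te\ge\theta_\rho|M_te|$. Also $|M_te|\ge\rho/2$. For $\xi<\theta_\rho$ and $d\in\{d_t,d_{t+1}\}$ it follows that
\[
e\cdot M_td\ge|M_te|\big(\theta_\rho|b|-|d-b|\big)\ge\frac\rho2\beta\big(\theta_\rho-\xi-o(1)\big).
\]
This bounds $e\cdot y_T/T$ from below. Since $\alpha\beta^2\to1/4$, the bound on $H_T$ follows from (\ref{eq:obs}). For $\xi\ge\theta_\rho$ that bound is trivial.
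\end{proof}

\subsection{Existence of the efficient phase and the limit $q\to0$}

\begin{corollary}\label{cor}
Let the strategies be Gaussian, and fix $n_p>0$ and $\rho\in(0,1]$. At $q=0$ the market is whp predictable from every start, whatever $n_s$. At each $q>0$ it is whp efficient from every start once $n_s$ is large enough.

Moreover, write $n_s=\xi^2\pi/(2q^2)$ with $\xi>0$, and fix $\theta<\theta_\rho$. There is a constant $\Lambda=\Lambda(n_p,\rho)$ such that, for all sufficiently small $q>0$, the market is whp
\begin{enumerate}
\item[(i)] efficient from every start if $\xi\ge1+\Lambda q\log^{3/2}(1/q)$;
\item[(ii)] predictable from the starts $u_i(0)=u_0$ with $|u_0|$ large enough if $\xi\le1-\Lambda q\log^{3/2}(1/q)$;
\item[(iii)] predictable from every start if $\xi\le\theta$.
\end{enumerate}
The bias required in (ii) and the lower bounds on $\liminf_TH_T$ do not depend on $N$.
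\end{corollary}

\begin{proof}
The case $q=0$ is Theorem \ref{th:zero}. At fixed $q>0$, $m-\beta$ grows linearly in $n_s$, so Theorem \ref{th:main}(a) applies for large $n_s$. For the rest, note that
\[
2(m-\beta)/\sqrt{n_s}=\xi-1+O(q+1/n_s).
\]
If $\xi\ge1/2$, then $\ell^{3/2}/\sqrt{n_s}=O(q\log^{3/2}(1/q))$, and Theorem \ref{th:main} gives (i) and (ii) in this range. If $n_s$ exceeds a constant $n_*$ independent of $q$, Theorem \ref{th:main}(b) gives (ii) for $\xi<1/2$, and Theorem \ref{th:all} gives (iii). The range $n_s\le n_*$ is covered by Theorem \ref{th:zero}.
\end{proof}

\section{Binary strategies}\label{sec:bin}

Theorem \ref{th:zero} already covers binary strategies. The bounds in Theorems \ref{th:main} and \ref{th:all} hold at finite $T$, with constants independent of $N$. To transfer them, it is enough to compare the two ensembles at fixed $T$.

\begin{theorem}\label{th:binary}
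Let $0<\rho<1$, and let $u_i(0)=u_0\ne0$ for all speculators. For each fixed $T$, the values of $H_T$ for binary and for Gaussian strategies differ by $o(1)$ in probability as $N\to\infty$. The same is true of $\sigma_T^2$. For these starts, Theorems \ref{th:main} and \ref{th:all} and Corollary \ref{cor} therefore hold for binary strategies when $N\to\infty$ is taken before $T\to\infty$.
\end{theorem}

We use two results of Han \cite[Theorem 2.2, Definition 2.3 and Theorem 2.4]{han}. Let $\mathsf A$ be a symmetric $n\times n$ matrix such that the entries of $\sqrt n\,\mathsf A$ on and above the diagonal are independent, centred and uniformly sub-Gaussian. Consider a fixed number of steps of the iteration
\[
\mathsf z^{(t)}=\mathsf A\,\mathsf F_t(\mathsf z^{(0)},\dots,\mathsf z^{(t-1)})+\mathsf G_t(\mathsf z^{(0)},\dots,\mathsf z^{(t-1)}),
\]
from a deterministic start with bounded entries. The maps $\mathsf F_t,\mathsf G_t$ act coordinate by coordinate, and their values at zero and their first three derivatives are uniformly bounded. Then the following hold as $n\to\infty$.
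\begin{enumerate}
\item[(H1)] For two ensembles with the same entry variances, the averages over coordinates of pseudo-Lipschitz functions of the trajectory differ by $o(1)$ in probability.
\item[(H2)] Define an effective process by replacing $(\mathsf A\mathsf F_t)_k$ with $\mathsf Z_k^{(t)}+\sum_{t'<t}\mathsf b_{tt'k}\mathsf F_{t',k}$. Here the $\mathsf b_{tt'k}$ are suitable deterministic coefficients, and $\mathsf Z_k$ is a centred Gaussian process with covariance $\sum_l\E\mathsf A_{kl}^2\;\E[\mathsf F_{t,l}\mathsf F_{t',l}]$, evaluated in the effective process. Take any $C^3$ function of the trajectory of one coordinate, with polynomially bounded derivatives. Its expectations in the true and in the effective process differ by $o(1)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:binary}]
Replace $\Theta$ by a smooth function $\vartheta$, with values in $[0,1]$, that equals $\Theta$ outside $[-\epsilon,\epsilon]$. We mark the resulting dynamics by a tilde. It is an iteration of the above form. The matrix $\mathsf A$ has zero diagonal blocks and off-diagonal blocks $R/\sqrt P$ and $R^{\sf T}/\sqrt P$, and the steps alternately compute $\sqrt P\,\tilde a_t$ and $\tilde u(t+1)$. By (H1), the smoothed observables of the two ensembles differ by $o(1)$.

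It remains to remove the smoothing in each ensemble. Below, $C$ may depend on $T$ and $u_0$, but not on $\epsilon$ or $\gamma$.

Consider a forgetful agent $i$. The argument for a patient agent is the same, with $1$ and $\tilde y_t$ in place of $r$ and $\tilde z_t$. By (H2), the effective score has the form
\[
\hat u(t)=r^tu_0+\zeta(t)+\sum_{t'<t}k_{tt'}\,\vartheta(\hat u(t')),
\]
where the $k_{tt'}$ are deterministic and $\zeta(t)$ is centred Gaussian with variance $v_t^2=4\alpha^2\E|\tilde z_t|^2+o(1)$. The true score is $\tilde u_i(t)=r^tu_0-2\alpha R_i\cdot\tilde z_t$. Exchangeability within the group, the operator norm bound and (H2) give
\[
\E(\hat u(t)-r^tu_0)^2\le Cv_t^2+o(1).
\]

Let $2\epsilon\le\gamma\le r^T|u_0|/2$. We bound the probability that $\hat u$ first visits $[-\gamma,\gamma]$ at a given time $t\le T$. If $v_t\le\gamma^{1/3}$, Chebyshev's inequality bounds it by $C\gamma^{2/3}+o(1)$. If $v_t>\gamma^{1/3}$, we use the fact that all earlier values of $\vartheta$ are $0$ or $1$. Then $\zeta(t)$ must lie in one of $2^t$ deterministic intervals of length $2\gamma$, which has probability at most $2^t\gamma^{2/3}$. Applying (H2) to a smooth cut-off function, we conclude that for every speculator
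\begin{equation}\label{eq:anti}
\Prob\Big(\min_{t\le T}|\tilde u_i(t)|\le\gamma/2\Big)\le C\gamma^{2/3}+o(1).
\end{equation}

Now run the original and the smoothed dynamics with the same strategies. Put $S_t=N^{-1}\sum_i(u_i(t)-\tilde u_i(t))^2$, and let $\phi_t$ be the fraction of speculators with $|\tilde u_i(t)|\le\gamma/2$. The actions $n_i(t)$ and $\tilde n_i(t)$ agree unless $|\tilde u_i(t)|\le\gamma/2$ or $|u_i(t)-\tilde u_i(t)|\ge\gamma/2$. So whp
\[
|a_t-\tilde a_t|^2+S_{t+1}\le C\big(\phi_t+S_t+S_t/\gamma^2\big).
\]
We have $S_0=0$. Use (\ref{eq:anti}), and at each step let $N\to\infty$, then $\epsilon\to0$, then $\gamma\to0$. By induction on $t\le T$, both $S_t$ and $|a_t-\tilde a_t|$ tend to zero in probability as $N\to\infty$ and then $\epsilon\to0$. The theorem follows from (\ref{eq:obs}).
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The boundary of the efficient phase of the conventional GCMG with discounting can be found without solving for its stationary state. Forgetful speculators act against a persistent bid only while that bid is present. For the purpose of reaching $H=0$ they therefore behave like producers who trade half of the time, and they add a random demand of size $\sqrt{(1-q)n_s}/2$. The patient agents have to absorb this demand with their capacity $qn_s/\sqrt{2\pi}$. This is why $\rho$ is absent from (\ref{eq:line}), and why the critical fraction of patient agents decreases only as $n_s^{-1/2}$.

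Several questions remain open. For weakly biased starts we have not decided whether the market is predictable in the range $\theta_\rho\le\xi<1$. We have also not resolved the logarithmic window in Theorem \ref{th:main}, and our constants are too large to locate the transition at moderate $n_s$. The picture above suggests a conjecture for all parameter values: the boundary is that of the perfect-memory GCMG \cite{gcmg,finitemem}, with $(n_s,n_p)$ replaced by $(qn_s,\,n_p+(1-q)n_s/4)$. That boundary behaves as $n_s^c\sim\sqrt{2\pi n_p}$ for large $n_p$, in agreement with (\ref{eq:line}). Finally, the balance equation uses batch updates and a single non-zero memory-loss rate. On-line games and general distributions of rates would require new arguments.

\end{document}
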